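\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ds}{\mathsf{D}}

\title{Noether with Momentum: Enough Friction Restores the Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under gradient flow, the symmetries of a neural network keep the {\em imbalance} between its layers constant. For Newtonian dynamics, G{\l}uch and Urbanke bounded the imbalance by $O(t^2)$, and they asked what happens under Nesterov's flow, whose friction is $3/t$.

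We study friction $\alpha/t$ for networks with a locally Lipschitz semialgebraic loss, such as ReLU networks of any depth with the square loss. We do not assume that the weights stay bounded. For every $\alpha>0$ the imbalance is $O(t^{2-\delta})$ for some $\delta>0$. Above a threshold $\alpha_0$, which depends on neither the data values nor the initialization, there are only two possibilities: the weights converge, or they grow like a rational power of $t$ and become {\em asymptotically balanced}. It follows that for $\alpha\ge\alpha_0$ every trajectory of a deep linear network is bounded and converges. Some extra friction is necessary. At $\alpha=3$, a single ReLU neuron started at rest near a global minimum drifts to infinity along its symmetry, with imbalance of order $(\log t)^{3/4}$. Moreover, no single threshold serves all models.
\end{abstract}

\section{Introduction}

Many convergence proofs for neural networks (NNs) begin by showing that the weights cannot run off to infinity. For gradient flow (GF) the usual tool is a conservation law. With homogeneous activations, GF preserves the difference between the squared norms of consecutive layers \cite{du}, and with linear activations it preserves the difference of their Gram matrices \cite{arora}. We call such quantities {\em imbalances}. Their conservation is what keeps GF bounded, and hence convergent, on deep linear networks \cite{bah}.

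Another line of work studies Nesterov's Accelerated Gradient Flow (NAGF) \cite{su}. This is the case $\alpha=3$ of
\begin{equation}\label{eq:flow}
\ddot w+\frac{\alpha}{t}\dot w+\nabla L(w)=0 .
\end{equation}
If $L$ is convex and has a minimizer, the trajectories converge for $\alpha>3$ \cite{acpr} and for $\alpha=3$ \cite{jang}. The loss of an NN is not convex, and its symmetries make its sublevel sets unbounded.

\paragraph{Symmetries and momentum.} G{\l}uch and Urbanke \cite{gu} derived the balance equations from Noether's theorem and extended them to second order dynamics; see also \cite{kunin,tanaka}. With momentum the imbalance is driven by the kinetic energy. They bounded its growth by $O(t^2)$ for $\alpha=0$. They left open both a bound for NAGF and the convergence of NAGF on deep linear networks.

It was later shown that two-layer ReLU networks have no data-independent conservation law under momentum \cite{marcotte}, so approximate laws are the most one can expect. For constant friction and diagonal linear networks, the limiting imbalance was studied in \cite{papazov} under the assumption that the trajectory is bounded. For linear networks, convergence is known with a fixed momentum parameter and a small enough step \cite{josz}, and for wide, randomly initialized networks \cite{liu}. We know of no earlier result that controls the imbalance along unbounded trajectories of \eqref{eq:flow}, or that proves boundedness of \eqref{eq:flow} on linear networks from arbitrary initial conditions.

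\paragraph{Our contribution.} Our main result is Theorem~\ref{thm:main}. Its first part improves the exponent $2$ for every $\alpha>0$, and in particular for NAGF. Its second part says that for $\alpha\ge\alpha_0$ every imbalance is $O(1)+o(\|w\|^2)$. This is enough to replace exact conservation in the usual arguments. The layers of a homogeneous network can only explode together (Corollary~\ref{cor:hom}), and those of a linear network cannot explode at all (Theorem~\ref{thm:linear}).

In the other direction, Theorem~\ref{thm:relu} shows that NAGF itself admits neither a time-uniform bound on the imbalance nor asymptotic balance, even for one ReLU neuron. Proposition~\ref{prop:nouniversal} shows that the constants in Theorem~\ref{thm:main} must depend on the model. Our threshold $\alpha_0$ is not explicit, and we do not decide whether linear networks are always bounded at $\alpha=3$.

Several ingredients are borrowed. Differentiating along a semialgebraic curve of worst cases is the method of \cite{kurdyka}. Finite sets of characteristic exponents appear for GF in \cite{kmp}; see \cite{do} for GF at infinity. Adding a cross term to the energy is classical \cite{haraux}, as are virial identities, self-similar variables and adiabatic invariants. We construct the vector fields for our virial identities by combining the first of these ideas with the Lipschitz selection theorem of Fefferman and Shvartsman \cite{fs}.

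\section{Learning Setup And Balance Equations}

We write $x_-=\max(-x,0)$, and $f\asymp g$ if $f/g$ eventually lies between two positive constants. Unless stated otherwise, the constants in $O(\cdot)$ and $\asymp$ may depend on the trajectory.

\begin{definition}[Model]
A {\em model} is a semialgebraic function $(S,w)\mapsto L_S(w)$, with $w\in\R^m$, such that each $L_S$ is locally Lipschitz and bounded below. We usually drop the index $S$.
\end{definition}

Think of $S$ as a training set of a fixed size. Any fixed architecture with linear, ReLU, LeakyReLU or polynomial activations, with or without biases, gives a model when combined with the square, absolute, Huber or hinge loss. Swish and the cross-entropy are not covered.

Let $\partial L(w)$ be the Clarke subdifferential, i.e., the convex hull of the limits of gradients at points tending to $w$. We use the following {\em chain rule} \cite[Theorem 5.8]{davis}. If $L$ is locally Lipschitz and semialgebraic and $w(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}L(w(t))=\ip{g}{\dot w(t)}$ for all $g\in\partial L(w(t))$.

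\begin{definition}[Trajectory]
A {\em trajectory} is a $C^1$ curve $w:[t_0,\infty)\to\R^m$, $t_0\ge0$, such that $\dot w$ is locally absolutely continuous on $(t_0,\infty)$ and
\[
g(t):=-\ddot w(t)-\frac\alpha t\dot w(t)\in\partial L(w(t))\qquad\text{for almost every }t.
\]
It {\em starts from rest} if $t_0=0$ and $\dot w(0)=0$.
\end{definition}

Our statements hold for every trajectory, so uniqueness plays no role. Identities between derivatives are meant almost everywhere.

\begin{definition}[Generator and Imbalance]
A {\em generator} is a symmetric matrix $A$ such that $L(e^{sA}w)=L(w)$ for all $s$ and $w$. Its {\em imbalance} is $Q_A(w)=\ip{w}{Aw}$.
\end{definition}

Differentiating the invariance gives $\ip{\nabla L(w)}{Aw}=0$ wherever the gradient exists. Hence
\begin{equation}\label{eq:noether}
\ip{g}{Aw}=0\qquad\text{for all }g\in\partial L(w).
\end{equation}
Let $E=\frac12\|\dot w\|^2+L(w)$ be the energy. As in \cite{gu}, the chain rule and \eqref{eq:noether} give
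\begin{equation}\label{eq:basic}
\dot E=-\frac\alpha t\|\dot w\|^2,\qquad \ddot Q_A+\frac\alpha t\dot Q_A=2\ip{\dot w}{A\dot w}.
\end{equation}
These identities already give the analogue for NAGF of the bound in \cite{gu}. Take $\alpha=3$, start from rest, integrate twice and use $s(1-s^2/t^2)\le t^2/(4s)$. Then
\[
|Q_A(w(t))-Q_A(w(0))|=\left|\int_0^t s\Big(1-\frac{s^2}{t^2}\Big)\ip{\dot w}{A\dot w}\,ds\right|\le\frac{\|A\|}{12}\big(L(w(0))-\inf L\big)\,t^2 .
\]
Our main result goes well beyond this bound.

\begin{theorem}[Asymptotic Balance]\label{thm:main}
For every model there are a number $\alpha_0>3$ and a finite set $\mathcal A\subset(0,1)$ of rationals such that the following holds for every training set.
\begin{enumerate}
\item[(i)] For every $\alpha>0$ there is $\delta>0$, depending only on $\alpha$ and the model, such that every trajectory has $\|w(t)\|^2=O(t^{2-\delta})$. In particular, every imbalance is $O(t^{2-\delta})$.
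\item[(ii)] If $\alpha\ge\alpha_0$, then every trajectory is of one of two types.
\begin{enumerate}
\item[(C)] It has finite length, $\dot w(t)\to0$, and $w(t)$ converges to a point $w_\infty$ with $0\in\partial L(w_\infty)$.
\item[(E)] There is $a\in\mathcal A$ such that $\|w(t)\|\asymp t^a$, and for every generator $A$,
\[
\lim_{t\to\infty}\frac{Q_A(w(t))}{\|w(t)\|^2}=0 .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

The next two sections prove this theorem.

\section{Semialgebraic Losses Lead To Virial Fields}

Friction removes only kinetic energy, so we must show that the energy cannot stay in potential form. To do so we multiply the equation of motion by a vector field along which the loss increases. Since the weights may be unbounded, the Lipschitz constant of this field has to be independent of the scale.

We use three standard facts about semialgebraic sets \cite{vdd}.
\begin{itemize}
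\item Sets defined from semialgebraic sets by first order formulas are semialgebraic. By Carath\'eodory's theorem this includes $\{(S,w,g):g\in\partial L_S(w)\}$. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item In a semialgebraic family of subsets of $\R$, the number of components is bounded. For a semialgebraic family of functions $f_\pi$ of one variable, there is $d$ such that each domain splits into at most $d$ points and intervals, with $f_\pi$ monotone and $C^1$ on each interval. Moreover, $P_\pi(\sigma,f_\pi(\sigma))=0$ for a nonzero polynomial $P_\pi$ of degree at most $d$.
\item A semialgebraic function defined near $+\infty$ is eventually zero or asymptotic to $c\sigma^b$ with $c\ne0$.
\end{itemize}
We also need the finiteness principle for Lipschitz selections.

\begin{lemma}[{\cite[Theorem 1.1]{fs}}]\label{lem:fs}
Let $F$ assign a nonempty compact convex subset of $\R^m$ to each point of a metric space. Suppose that on every subset of at most $2^m$ points $F$ has an $M$-Lipschitz selection. Then $F$ has a $\gamma_mM$-Lipschitz selection, where $\gamma_m$ depends only on $m$.
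\end{lemma}

\subsection{Logarithmic Derivatives}

The {\em log-measure} of $B\subset(0,\infty)$ is $\int_Bd\sigma/\sigma$. We write $\Ds=\sigma\frac{d}{d\sigma}$.

\begin{lemma}\label{lem:log}
Let $f_\pi$ be a semialgebraic family of functions on subsets of $(0,\infty)$. There is $D\ge1$ such that for all $\pi$ and all $\eps>0$:
\begin{enumerate}
\item[(a)] the set where $|\Ds f_\pi|>D|f_\pi|$ has log-measure at most $D$;
\item[(b)] the set where $|f_\pi|\le2$ and $|\Ds f_\pi|>\eps$ has log-measure at most $D/\eps$.
\end{enumerate}
Moreover, if $f_\pi(\sigma)\sim c\sigma^b$ at infinity with $c\neq0$, then $b$ lies in a finite set of rationals that depends only on the family.
\end{lemma}

\begin{proof}
Write $f=f_\pi$. On an interval of monotonicity, $\int_{\{|f|\le2\}}|\Ds f|\,d\sigma/\sigma\le4$. This gives (b).

Where $f\ne0$, put $x=\log\sigma$ and $h(x)=\log|f|$. The terms of $P_\pi(\sigma,f(\sigma))$ sum to zero, so the two largest in absolute value differ by a factor of at most $(d+1)^2$. Thus, for one of boundedly many pairs of distinct monomials $\sigma^if^j$, $\sigma^{i'}f^{j'}$,
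\begin{equation}\label{eq:tropical}
|(i-i')x+(j-j')h(x)+c'|\le2\log(d+1),
\end{equation}
where $c'$ depends only on $\pi$ and the pair. Letting $x\to\infty$ gives $b=-(i-i')/(j-j')$ for some pair, which is the last claim.

Up to finitely many points, the set where $|\Ds f|>(d+1)|f|$ consists of boundedly many intervals on which $h$ is $C^1$ and $|h'|>d+1$. On such an interval, the expression inside the absolute value in \eqref{eq:tropical} has a continuous derivative of absolute value at least $1$. So each pair accounts for a set of $x$ of length at most $4\log(d+1)$. This gives (a).
\end{proof}

\subsection{Construction of the Fields}

Fix rationals $q,r$. For a parameter $\pi=(S,c,\Lambda,R)$ with $c\in\R$ and $\Lambda,R>0$, define the rescaled loss and its subdifferential in $y$ by
\[
V(s,y)=\Lambda s^q\big(L_S(Rs^ry)-c\big),\qquad \partial V(s,y)=\Lambda Rs^{q+r}\,\partial L_S(Rs^ry).
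\]
Here $s>0$, and $y$ lies in the closed unit ball $\mathbb B\subset\R^m$. Along a $C^1$ curve $(s,y)$, the chain rule says that almost everywhere
\begin{equation}\label{eq:chain}
\big(V(s,y)\big)'=\frac{s'}{s}\big(qV+\ip{G}{ry}\big)+\ip{G}{y'}\qquad\text{for all }G\in\partial V(s,y).
\end{equation}

\begin{lemma}[Virial Fields]\label{lem:field}
There are $C\ge1$, depending only on the model and on $q,r$, and a semialgebraic family of sets $B(\pi,\eps)\subset(0,\infty)$, $0<\eps\le1$, of log-measure at most $C/\eps$, with the following property. For each $\sigma\notin B(\pi,\eps)$ there is a map $Y:[\sigma,4\sigma]\times\mathbb B\to\R^m$ with
\[
\|Y\|\le C\eps,\qquad \|Y(s,y)-Y(\tilde s,\tilde y)\|\le C\big(\|y-\tilde y\|+\eps|s-\tilde s|/\sigma\big),
\]
such that, whenever $V(s,y)\le1$ and $G\in\partial V(s,y)$,
\begin{equation}\label{eq:field}
qV+\ip{G}{ry+Y}\le\eps+C(V+1)_- .
\end{equation}
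\end{lemma}

\begin{proof}
Let $M>0$ be a further parameter. For $(k,y)\in[1,4]\times\mathbb B$, let $F(k,y)$ be the set of vectors $Y$ with $\|Y\|\le M\eps$ that satisfy \eqref{eq:field} at $(k\sigma,y)$, with $M$ in place of $C$, for all $G\in\partial V(k\sigma,y)$. If $V(k\sigma,y)>1$ we impose only the norm bound. The set $F(k,y)$ is compact and convex, but possibly empty.

Call $\sigma$ {\em bad} if there are $2^m$ points $(k_i,y_i)$, not necessarily distinct, for which no choice of $Y_i\in F(k_i,y_i)$ satisfies
\begin{equation}\label{eq:finite}
\|Y_i-Y_j\|\le M\big(\|y_i-y_j\|+\eps|k_i-k_j|\big)\qquad\text{for all }i,j.
\end{equation}
This is a first order condition on $(\pi,\eps,M,\sigma)$. Hence we can choose the offending points as semialgebraic functions of $(\pi,\eps,M,\sigma)$. View them as functions of $\sigma$ on the bad set, and put $v_i=V(k_i\sigma,y_i)$.

Apply Lemma~\ref{lem:log} to $k_i/2$, $k_i-k_j$, $v_i$, and the coordinates of $y_i$ and $y_i-y_j$. The resulting constant $D$ does not depend on $(\pi,\eps,M)$, because these are the parameters of the families. We may therefore fix $M=4\sqrt m\,(D+1)$. There is $C'$, independent of $\pi$ and $\eps$, such that all bad $\sigma$ outside a set of log-measure at most $C'/\eps$ satisfy
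\begin{gather*}
|\Ds k_i|\le\tfrac12,\qquad \|\Ds y_i\|\le\sqrt m\,\eps,\qquad |\Ds v_i|\le\eps/2\ \text{ if }|v_i|\le2,\\
|\Ds(k_i-k_j)|\le D|k_i-k_j|,\qquad\|\Ds(y_i-y_j)\|\le D\|y_i-y_j\|,\qquad|\Ds v_i|\le D|v_i|,
\end{gather*}
as well as \eqref{eq:chain} for each of the curves $\sigma\mapsto(k_i\sigma,y_i)$. We show that no such $\sigma$ exists.

At such a $\sigma$ put $n_i=1+\Ds k_i/k_i\in[\frac12,\frac32]$ and $Y_i=\Ds y_i/n_i$. Then $\|Y_i\|\le M\eps$, and \eqref{eq:chain} gives
\[
qv_i+\ip{G}{ry_i+Y_i}=\Ds v_i/n_i\qquad\text{for all }G\in\partial V(k_i\sigma,y_i).
\]
The right-hand side is at most $\eps$ if $|v_i|\le2$. It is at most $2D|v_i|\le4D(v_i+1)_-$ if $v_i<-2$. So $Y_i\in F(k_i,y_i)$. Further, $|n_i-n_j|\le(D+1)|k_i-k_j|$, and therefore
\[
\|Y_i-Y_j\|\le\frac{\|\Ds(y_i-y_j)\|}{n_i}+\|\Ds y_j\|\frac{|n_i-n_j|}{n_in_j}\le2D\|y_i-y_j\|+4\sqrt m\,(D+1)\,\eps|k_i-k_j|.
\]
Thus \eqref{eq:finite} holds, which contradicts the choice of the points.

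Let $B(\pi,\eps)$ be the bad set. We have shown that its log-measure is at most $C'/\eps$. If $\sigma$ is not bad, then all the sets $F(k,y)$ are nonempty, and Lemma~\ref{lem:fs} applies with the metric in \eqref{eq:finite}. Take $C=\max(C',M,\gamma_mM)$.
\end{proof}

The case $(q,r)=(1,0)$, $\Lambda=1$ plays a special role. We denote its constant by $C_1$, and, for fixed $S$ and $c$, its exceptional sets by $B_1(R,\eps)$.

\begin{lemma}[Exceptional Scales]\label{lem:scales}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $q,r,\pi$ there is $N\ge1$ such that $\sigma\notin B(\pi,\sigma^{-1/N})$ for all large $\sigma$.
\item[(b)] For fixed $S,c$ there is $N\ge1$ such that $\sigma\notin B_1(\sigma^{1/N},\sigma^{-2/N})$ for all large $\sigma$.
\item[(c)] There is a finite set $\mathcal B$ of positive rationals, depending only on the model, with the following property. For fixed $S,c,\eps$ there is $\Gamma$ such that, if $\sigma\in B_1(R,\eps)$ and $\sigma,R\ge\Gamma$, then $R^b/\Gamma\le\sigma\le\Gamma R^b$ for some $b\in\mathcal B$.
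\end{enumerate}
\end{lemma}

\begin{proof}
A semialgebraic set of finite log-measure is bounded. So $\sup B(\pi,1/x)$ and $\sup B_1(x,x^{-2})$ are finite semialgebraic functions of $x\ge1$, with the convention $\sup\emptyset=0$. For a suitable $N$ they are eventually smaller than $x^N$. Taking $x=\sigma^{1/N}$ gives (a) and (b).

The set $B_1(R,\eps)$ has boundedly many components. Each has positive endpoints whose ratio is at most $e^{C_1/\eps}$. The left endpoint of the $j$-th component is a function of $R$ that belongs to a semialgebraic family indexed by $(S,c,\eps)$. For large $R$ it is either undefined or asymptotic to a positive multiple of $R^b$, where $b$ lies in a finite set by Lemma~\ref{lem:log}. Components with $b\le0$ stay bounded. This gives (c).
\end{proof}

\section{Large Friction Leads To Asymptotic Balance}

We now prove Theorem~\ref{thm:main}. Put
\[
\mathcal A=\Big\{\frac{2}{2+b}:b\in\mathcal B\Big\},\qquad\alpha_0=\max(224\,C_1,\ 2C_2+3),
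\]
where $C_2\ge1$ bounds the constants of Lemma~\ref{lem:field} for the finitely many pairs $(q,r)=(2-2a,a)$, $a\in\mathcal A$.

Fix a trajectory and let $t_1=t_0+1$. The energy decreases to a limit $c$. Define
\[
\mathcal E(t)=E(t)-c,\qquad\varphi(t)=t\sqrt{\mathcal E(t)}.
\]
If $\mathcal E$ ever vanishes, the trajectory rests at a critical point from then on and we are done. So assume $\mathcal E>0$. By \eqref{eq:basic} and Cauchy--Schwarz,
\begin{equation}\label{eq:dyadic}
\int_t^{2t}\|\dot w\|^2\le\frac{2t}{\alpha}\big(\mathcal E(t)-\mathcal E(2t)\big),\qquad\int_t^{2t}\|\dot w\|\le\sqrt{2/\alpha}\;\varphi(t).
\end{equation}

\subsection{Record Times}

Call $t\ge t_1$ an {\em $a$-record} if $\varphi(s)/s^a\le\varphi(t)/t^a$ for all $s\in[t_1,t]$. At an $a$-record, $\varphi(t)\ge c_at^a$, where $c_a=\varphi(t_1)/t_1^a>0$. If the set of $a$-records is bounded, then $\varphi(t)=O(t^a)$.

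Call $a\in[-\frac12,1)$ {\em admissible} if $2^{2-2a}-1\le\alpha/(32C_1)$. Every $a$ close enough to $1$ is admissible. If $\alpha\ge\alpha_0$, then every $a\in[-\frac12,1)$ is admissible.

\begin{lemma}\label{lem:record}
Let $a$ be admissible and let $t\ge2t_1$ be an $a$-record. Then $\mathcal E(t/2)\le8\mathcal E(t)$. Suppose further that $\|w\|\le R$ on $[t/2,t]$, that $\eps\le1/16$, and that $\sigma:=1/\mathcal E(t/2)\notin B_1(R,\eps)$. Then
\[
\varphi(t)\le(8+4\alpha)C_1\,\eps R .
\]
\end{lemma}

\begin{proof}
The record property gives $\mathcal E(t/2)\le2^{2-2a}\mathcal E(t)\le8\mathcal E(t)$. By \eqref{eq:dyadic} and admissibility,
\[
I:=\int_{t/2}^t\|\dot w\|^2\le\frac{t\,\mathcal E(t)}{32C_1}.
\]
Take $Y$ from Lemma~\ref{lem:field} and put $U(s)=-R\,Y(\sigma,w(s)/R)$ for $s\in[t/2,t]$. Then $\|U\|\le C_1\eps R$ and $\|\dot U\|\le C_1\|\dot w\|$. Also,
\[
V(\sigma,w(s)/R)=\sigma\big(\mathcal E(s)-\tfrac12\|\dot w\|^2\big)\le1,\qquad (V+1)_-\le\tfrac\sigma2\|\dot w\|^2 .
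\]
Hence \eqref{eq:field}, with $G=\sigma Rg$, gives
\[
\ip{g}{U}\ge\mathcal E(s)-\frac\eps\sigma-\frac{1+C_1}{2}\|\dot w\|^2\ge\frac{\mathcal E(t)}2-C_1\|\dot w\|^2 .
\]
Let $\chi$ be the symmetric tent function of height $1$ on $[t/2,t]$, so that $\int\chi=t/4$ and $|\dot\chi|=4/t$. Insert $g=-\ddot w-\frac\alpha s\dot w$ and integrate by parts:
\[
\frac{t\,\mathcal E(t)}8-C_1I\le\int\chi\ip gU=\int\chi\ip{\dot w}{\dot U}+\int\Big(\dot\chi-\frac\alpha s\chi\Big)\ip{\dot w}{U}\le C_1I+(4+2\alpha)C_1\eps R\sqrt{\frac I{2t}} .
\]
The claim follows, since $2C_1I\le t\,\mathcal E(t)/16$ and $I/(2t)\le\mathcal E(t)/64$.
\end{proof}

\begin{lemma}\label{lem:exponent}
Let $a>0$ be admissible. There is $\Gamma$ such that every sufficiently late $a$-record $t$ satisfies $t^{a'}/\Gamma\le\varphi(t)\le\Gamma t^{a'}$ for some $a'\in\mathcal A$ with $a'\ge a$.
\end{lemma}

\begin{proof}
At a record, $\varphi(2^{-j}t)\le2^{-ja}\varphi(t)$ as long as $2^{-j}t\ge t_1$. Sum \eqref{eq:dyadic} over these scales and use $\varphi(t)\ge c_at^a$. We get $\|w\|\le R:=\Gamma_1\varphi(t)$ on $[t_1,t]$, with $\Gamma_1$ independent of $t$.

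Fix $\eps\le1/16$ with $(8+4\alpha)C_1\eps\Gamma_1<1$. Then the final inequality of Lemma~\ref{lem:record} fails, so $\sigma\in B_1(R,\eps)$. Both $\sigma$ and $R$ are large at late records. By Lemma~\ref{lem:scales}(c), $\sigma\asymp R^b$ for some $b\in\mathcal B$. Since $\sigma\asymp1/\mathcal E(t)=t^2/\varphi(t)^2$, this means $\varphi(t)\asymp t^{a'}$ with $a'=2/(2+b)$. Finally, $\varphi(t)\ge c_at^a$ excludes $a'<a$ for large $t$.
\end{proof}

\paragraph{Proof of part (i).} Choose an admissible $a\in(0,1)$ larger than all elements of $\mathcal A$. By Lemma~\ref{lem:exponent}, the set of $a$-records is bounded. So $\varphi=O(t^a)$, and \eqref{eq:dyadic} gives $\|w\|=O(t^a)$. Take $\delta=2-2a$.

For part (ii), let $\alpha\ge\alpha_0$ and put
\[
a_*=\limsup_{t\to\infty}\frac{\log\varphi(t)}{\log t}\in[-\infty,1).
\]

\subsection{The Case $a_*\le0$: Convergence}

Here $\varphi\le t^{o(1)}$. Thus $\mathcal E\le t^{-2+o(1)}$ and, by \eqref{eq:dyadic}, $\|w\|\le t^{o(1)}$. Take $N$ from Lemma~\ref{lem:scales}(b) and put $a=-1/(2N)$. At a late $a$-record we have $\sigma=1/\mathcal E(t/2)\ge t$. So Lemma~\ref{lem:record} applies with $R=\sigma^{1/N}$ and $\eps=\sigma^{-2/N}$, and gives
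\[
c_at^{-1/(2N)}\le\varphi(t)\le(8+4\alpha)C_1t^{-1/N}.
\]
This is impossible for large $t$. Therefore $\varphi=O(t^{-1/(2N)})$. By \eqref{eq:dyadic}, the trajectory has finite length and a limit $w_\infty$.

The quantity $\frac12\|\dot w\|^2=E-L(w)$ converges, and its limit is $0$ because the length is finite. Hence $\int_t^{t+1}g\to0$. Since $\partial L$ is upper semicontinuous with compact convex values, $0\in\partial L(w_\infty)$. The trajectory is of type (C).

\subsection{The Case $a_*>0$: Balanced Escape}

\paragraph{The rate.} Choose $a\in(0,a_*)$ with $\mathcal A\cap[a,a_*)=\emptyset$. The set of $a$-records is closed and unbounded. At late records, the exponent $a'$ of Lemma~\ref{lem:exponent} cannot exceed $a_*$, by the definition of $a_*$. So $a'=a_*\in\mathcal A$, and $\varphi(t)\asymp t^{a_*}$ along the records.

Any other late time lies in a gap $(t_-,t_+)$ between two records. The running maximum of $\varphi(s)/s^a$ is constant on the gap, so $\varphi(t_-)/t_-^a=\varphi(t_+)/t_+^a$ by continuity. Hence $t_-^{a_*-a}\asymp t_+^{a_*-a}$, and $t_+/t_-$ is bounded. As $\mathcal E$ is monotone, the estimate for $\varphi$ extends to all large $t$. From now on we write $a$ for $a_*$. With \eqref{eq:dyadic} we have
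\begin{equation}\label{eq:rate}
\mathcal E(t)\asymp t^{2a-2},\qquad\|w(t)\|=O(t^a).
\end{equation}

\paragraph{Self-similar variables.} Choose $R$ such that $\|w(t)\|\le Rt^a$ and $\varphi(t)\le Rt^a$ for $t\ge t_1$. Put $\tau=\log t$ and $w=Rt^ay(\tau)$, so that $y\in\mathbb B$. Primes now denote derivatives in $\tau$. We use the rescaled loss $V=V(t,y)$ with $q=2-2a$, $r=a$ and $\Lambda=R^{-2}$. The equation of motion becomes
\begin{equation}\label{eq:selfsimilar}
y''+\kappa y'+\omega y+G=0,\qquad\kappa=\alpha+2a-1,\qquad\omega=a(\alpha+a-1),
\end{equation}
where $G=R^{-1}t^{2-a}g\in\partial V(t,y)$. Note that $\kappa\ge2C_2+2$ and $\omega>a^2$. Moreover,
\begin{equation}\label{eq:scaledenergy}
V+\tfrac12\|y'+ay\|^2=R^{-2}t^{q}\mathcal E(t)\in[0,1].
\end{equation}
In particular, $V\le1$ and $(V+1)_-\le\|y'\|^2$.

\paragraph{A Lyapunov function.} By Lemma~\ref{lem:scales}(a), for all large $j$ Lemma~\ref{lem:field} provides a field $Y_j$ with $\sigma=2^j$ and $\eps=2^{-j/N}$. Let $\chi_j(\tau)$ be the symmetric tent function of height $1$ on $[j\log2,(j+2)\log2]$. These functions sum to $1$. For large $\tau$ put
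\[
Z(\tau)=\sum_j\chi_j(\tau)\,Y_j(e^\tau,y(\tau)).
\]
Inequality \eqref{eq:field} is preserved by convex combinations. Therefore
\[
\|Z\|=O(e^{-\tau/N}),\qquad\|Z'\|\le C_2\|y'\|+O(e^{-\tau/N}),\qquad qV+\ip G{ay+Z}\le C_2\|y'\|^2+O(e^{-\tau/N}).
\]
Define $H=V+\frac12\|y'\|^2+\frac\omega2\|y\|^2-\ip{y'}Z$. By \eqref{eq:chain} and \eqref{eq:selfsimilar},
\begin{align*}
H'&=qV+\ip G{ay+Z}-\kappa\|y'\|^2+\ip{\kappa y'+\omega y}{Z}-\ip{y'}{Z'}\\
&\le-(\kappa-2C_2)\|y'\|^2+O(e^{-\tau/N})(1+\|y'\|)\\
&\le-\|y'\|^2+O(e^{-\tau/N}).
\end{align*}
By \eqref{eq:scaledenergy}, $H\ge-\ip{y'}{ay+Z}\ge-2\|y'\|$ for large $\tau$. So for a large $\tau_1$, the function $J(\tau)=\int_{\tau_1}^\tau\|y'\|^2$ satisfies $J\le\Gamma(1+\|y'\|)$ for some $\Gamma$. If $J$ ever exceeded $2\Gamma$, then from that time on $J'\ge J^2/(4\Gamma^2)$, and $J$ would blow up in finite time. We conclude that
\begin{equation}\label{eq:L2}
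\int_{\tau_1}^\infty\|y'\|^2\,d\tau<\infty .
\end{equation}

\paragraph{The size of the weights.} Integrating the energy identity from $t$ to $\infty$ gives
\[
R^{-2}t^q\mathcal E(t)=\alpha\int_0^\infty e^{-qs}\,\|y'(\tau+s)+ay(\tau+s)\|^2\,ds .
\]
By \eqref{eq:L2}, $\|y(\tau+s)-y(\tau)\|\le o(1)\sqrt s$ as $\tau\to\infty$, uniformly in $s$. So the right-hand side equals $\frac{\alpha a^2}{q}\|y(\tau)\|^2+o(1)$. The left-hand side is bounded away from zero by \eqref{eq:rate}. Hence $\|y\|\asymp1$, i.e., $\|w\|\asymp t^a$.

\paragraph{The imbalance.} Let $A$ be a generator and put $Q=\ip y{Ay}$. By \eqref{eq:noether} we have $\ip G{Ay}=0$, so \eqref{eq:selfsimilar} gives
\[
Q''+\kappa Q'+2\omega Q=2\ip{y'}{Ay'} .
\]
Unlike \eqref{eq:basic}, this equation has a restoring force. Since $\kappa,\omega>0$, its homogeneous solutions decay exponentially, and by \eqref{eq:L2} its right-hand side is integrable. Variation of constants gives $Q\to0$. Thus $Q_A(w)/\|w\|^2=Q/\|y\|^2\to0$, and the trajectory is of type (E). This proves Theorem~\ref{thm:main}. \hfill$\square$

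\section{Homogeneity of Activation Leads To Layers of Comparable Size}

Consider an NN with weight matrices $W^{(1)},\dots,W^{(K)}$ that defines a model.

\paragraph{Symmetry and generator.} Suppose that the activation of neuron $i$ in layer $h$ is positively $p$-homogeneous. As in \cite{gu}, the diagonal matrix with entries $1$ on the incoming weights and the bias of this neuron, $-p$ on its outgoing weights, and $0$ elsewhere is a generator. Its imbalance is
\[
\|W^{(h)}[i,:]\|^2+b^{(h)}[i]^2-p\,\|W^{(h+1)}[:,i]\|^2 .
\]

\paragraph{Implications.} For $\alpha\ge\alpha_0$, each of these quantities converges or is $o(\|w\|^2)$. For whole layers we obtain the following.

\begin{corollary}\label{cor:hom}
Suppose that all hidden activations are $p$-homogeneous, that there are no biases, and that $\alpha\ge\alpha_0$. Then either the weights converge, or there is $a\in\mathcal A$ such that $\|W^{(h)}\|_F\asymp t^a$ for all $h$ and
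\[
\|W^{(h)}\|_F^2\,/\,\|W^{(h+1)}\|_F^2\to p\qquad\text{for all }h<K .
\]
\end{corollary}

\begin{proof}
In case (E), summing over the neurons of layer $h$ gives $\|W^{(h)}\|_F^2=p\|W^{(h+1)}\|_F^2+o(\|w\|^2)$. The squared norms of the layers add up to $\|w\|^2$. So each ratio $\|W^{(h)}\|_F^2/\|w\|^2$ has a positive limit, proportional to $p^{-h}$.
\end{proof}

\section{Linear Activation Functions Lead To Bounded Weights}

Let $L(w)=\ell(W^{(K)}\cdots W^{(1)}\mathbf X,\mathbf Y)$, where $\mathbf X$ and $\mathbf Y$ hold the inputs and the labels. Assume that $\ell$ is semialgebraic, and that each $\ell(\cdot,\mathbf Y)$ is locally Lipschitz with bounded sublevel sets. The square, absolute and Huber losses qualify. The depth, the widths and the data are arbitrary.

\paragraph{Symmetry and generator.} For a symmetric matrix $M$, the loss is invariant under
\[
(W^{(h)},W^{(h+1)})\mapsto(e^{sM}W^{(h)},\,W^{(h+1)}e^{-sM}).
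\]
The generator is self-adjoint for the Frobenius inner product. Its imbalance is $\operatorname{tr}(M\Delta_h)$, where
\[
\Delta_h=W^{(h)}(W^{(h)})^T-(W^{(h+1)})^TW^{(h+1)} .
\]

\paragraph{Implications.} A balanced linear network with large weights has a large end-to-end matrix. This rules out case (E).

\begin{theorem}\label{thm:linear}
Let $\alpha\ge\alpha_0$.
\begin{enumerate}
\item[(a)] Every trajectory is bounded, has finite length, and converges to a critical point. In particular, every $\Delta_h$ converges.
\item[(b)] For the square loss and $t_0>0$, the Hessian at the limit is positive semidefinite for Lebesgue almost every $(w(t_0),\dot w(t_0))$. If also $K=2$ and $\mathbf X$ has full row rank, then the limit is a global minimum for almost every $(w(t_0),\dot w(t_0))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that the trajectory is of type (E). Let $(U_1,\dots,U_K)$ be a limit point of $w/\|w\|$, and put $U=U_K\cdots U_1$. By Theorem~\ref{thm:main}, $U_hU_h^T=U_{h+1}^TU_{h+1}$ for all $h$. Induction on $K$ gives $U^TU=(U_1^TU_1)^K$.

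The loss is bounded by the initial energy, so $W^{(K)}\cdots W^{(1)}\mathbf X$ is bounded. Hence $U\Pi=0$, where $\Pi$ is the orthogonal projection onto the column space of $\mathbf X$. The loss does not depend on $W_\perp=W^{(1)}(I-\Pi)$, so $\ddot W_\perp+\frac\alpha t\dot W_\perp=0$. As $\alpha>1$, the matrix $W_\perp$ is bounded, and so $U_1(I-\Pi)=0$. Thus $U=0$. It follows that $U_1=0$, and by balance all $U_h=0$. This is impossible for a unit vector.

(b) We use the argument of \cite{lee}. With $s=1/t$, the flow is the autonomous polynomial system
\[
\dot w=v,\qquad\dot v=-\alpha sv-\nabla L(w),\qquad\dot s=-s^2 .
\]
Suppose that $w_*$ is critical and $\nabla^2L(w_*)$ has a negative eigenvalue. Then the linearization at $(w_*,0,0)$ has a positive eigenvalue. The center-stable manifold theorem \cite[Theorem III.7]{shub} gives an open neighborhood of this equilibrium in which the points whose forward orbits never leave lie in a submanifold of positive codimension. Countably many such neighborhoods cover all these equilibria. Pulling back by the flow at integer times, we see that the states with $s>0$ that converge to one of them form a null set in $\R^{2m+1}$.

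By Fubini, some slice $\{s=1/t\}$ of this set with $t>t_0$ is null. The flow from time $t_0$ to time $t$ is a diffeomorphism onto its image, so the slice $\{s=1/t_0\}$ is null as well. All trajectories are of type (C), so this proves the first claim. For $K=2$ and $\mathbf X$ of full row rank, every critical point with a positive semidefinite Hessian is a global minimum \cite{zhu}.
\end{proof}

\section{Small Friction Leads To Unbounded Imbalance}

\subsection{One ReLU Neuron under NAGF}

Consider the network $f_w(x)=v\max(0,ux_1+zx_2)$, with $w=(u,z,v)$ and imbalance $Q=u^2+z^2-v^2$. Train it with the loss $\frac12\sum_i(f_w(x^{(i)})-y^{(i)})^2$ on the inputs $(1,0)$, $(0,1)$, $(0,-1)$ with labels $1,-1,-1$. For $u>0$,
\[
L=1+\tfrac12\rho^2+P+\tfrac12P^2,\qquad\rho=uv-1,\qquad P=v|z| .
\]
The global minimum is $1$. Indeed, if $v\ge0$ the last two samples cost at least $1$. If $v<0$, the first sample and one of the other two cost at least $\frac12$ each. The minimum is attained on the hyperbola $uv=1$, $u>0$, $z=0$.

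GF started near this hyperbola stays bounded, because $Q$ is conserved and $v^2(u^2+z^2)$ is bounded. NAGF does not.

\begin{theorem}\label{thm:relu}
There is $\eps_0>0$ with the following property. Let $\alpha=3$, and start from rest at any point with $u,v>0$, $z\ne0$ and $L\le1+\eps_0$. Then $L(w(t))=1+O(t^{-2})$, and for some $c_0>0$,
\[
Q(w(t))\sim\|w(t)\|^2\sim c_0(\log t)^{3/4}.
\]
\end{theorem}

The weight $z$ oscillates across the kink, and its energy decays only like $t^{-2}$. This is the rate $t^{-2\alpha/3}$ known for the potential $|z|$ \cite{apidopoulos}. It is just slow enough to push the neuron an infinite distance along the hyperbola.

\begin{proof}
Let $\gamma=3/t$ and $\mathcal E=E-1\le\eps_0\le1/8$. While $u,v>0$ we have $|\rho|\le1/2$. So $u$ and $v$ stay positive, and $\Omega^2:=u^2+v^2\ge2uv\ge1$. The equations of motion are
\[
\ddot u+\gamma\dot u=-v\rho,\qquad\ddot v+\gamma\dot v=-u\rho-\frac{P+P^2}{v},\qquad\ddot z+\gamma\dot z\in-v(1+P)\,\partial|z| .
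\]

{\em Step 1: decay of the energy.} Let $\xi=\dot\rho/\Omega$ and $\eta=(u\dot u-v\dot v)/\Omega$, so that $\xi^2+\eta^2=\dot u^2+\dot v^2$. Put $Z_1=\rho\dot\rho/\Omega^2$ and $Z_2=z\dot z$. We have
\[
\ddot\rho+\gamma\dot\rho=2\dot u\dot v-\Omega^2\rho-\frac uv(P+P^2),\qquad\frac{u}{v\Omega^2}\le\frac1{uv}\le2 .
\]
Therefore, with an absolute implied constant,
\[
\dot Z_1+\gamma Z_1=\xi^2-\rho^2+O(\mathcal E^{3/2}),\qquad T:=\dot Z_2+\gamma Z_2=\dot z^2-P-P^2 .
\]
Since $|\dot u|\le1/2$, for large $t$ we have $1/v\le2u\le2t$. So $Z_1=O(\mathcal E)$ and $Z_2=O(t\mathcal E^{3/2})$. For $\Phi=t^2\mathcal E+2t(Z_1+Z_2)$ we obtain, for large $t$ and still with absolute constants,
\begin{equation}\label{eq:Phi}
\Phi=t^2\mathcal E\,\big(1+O(t^{-1}+\sqrt{\mathcal E})\big),\qquad\dot\Phi=-t(2\eta^2+\rho^2)+O(\mathcal E+t\mathcal E^{3/2}).
\end{equation}
If $\eps_0$ is small, then $\Phi\asymp t^2\mathcal E$ and $\dot\Phi\le\Gamma(t^{-2}+\sqrt{\mathcal E}/t)\Phi$ with an absolute constant $\Gamma$. Choose $\eps_0$ such that also $\Gamma\sqrt{\eps_0}\le1$. Gronwall's inequality gives $\Phi=O(t)$, so $\mathcal E=O(1/t)$. Then $\sqrt{\mathcal E}/t$ is integrable, and a second application gives $\mathcal E=O(t^{-2})$.

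Now \eqref{eq:Phi} shows that $t(\eta^2+\rho^2)$ is integrable. So is $t\xi^2$, because $\frac d{dt}(tZ_1)=t(\xi^2-\rho^2)+O(t^{-2})$ and $tZ_1\to0$. Thus
\begin{equation}\label{eq:uv}
\int_1^\infty t(\dot u^2+\dot v^2)\,dt<\infty .
\end{equation}
Since $\|\dot w\|=O(1/t)$, the quantities $u$, $v$ and $1/v$ are all $O(\log t)$. Below, $\tilde O$ hides powers of $\log t$.

{\em Step 2: an adiabatic invariant.} Let $H=\frac12\dot z^2+P+\frac12P^2\le\mathcal E$ and $\nu=\dot v/v$. Then
\[
\dot H=-\gamma\dot z^2+\nu(P+P^2).
\]
This also holds almost everywhere on $\{z=0\}$, because $\dot z=0$ almost everywhere on that set. Since $|\dot H|\le2(\gamma+|\nu|)H$ and $H>0$ for small $t$, the function $H$ is always positive. By the definitions of $H$ and $T$,
\begin{equation}\label{eq:split}
3\dot z^2=2H+2T+P^2,\qquad3(P+P^2)=2H-T+P^2 .
\end{equation}
Put $\beta=(2\gamma+\nu)/3$ and $\hat H=H+\beta Z_2$. In its derivative the terms containing $T$ cancel:
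\[
\frac{d\hat H}{dt}=\tfrac23(\nu-\gamma)H+(\dot\beta-\gamma\beta)Z_2+\tfrac13(\nu-\gamma)P^2 .
\]
Step 1 and the equation for $\ddot v$ show that $\nu$, $\beta$ and $\dot\beta$ are $\tilde O(1/t)$. Moreover, $|Z_2|\le\sqrt2H^{3/2}/v=\tilde O(1/t)H$ and $P^2=O(t^{-2})H$. Hence $\hat H=H(1+\tilde O(t^{-2}))$ and
\[
\frac d{dt}\log\hat H=\frac23\frac{\dot v}v-\frac2t+\tilde O(t^{-2}).
\]
Therefore $t^2H\sim c_1v^{2/3}$ for some $c_1>0$.

{\em Step 3: the drift.} Let $\Delta=u^2-v^2$. By the equations of motion and \eqref{eq:split},
\[
\frac d{dt}(t\dot\Delta+2\Delta)=2t(\dot u^2-\dot v^2)+\frac{2t}3(2H-T+P^2).
\]
The first term on the right is integrable by \eqref{eq:uv}, and $tP^2=O(t^{-3})$. The integral of $tT=\frac d{dt}(tZ_2)+2Z_2$ is bounded, because $Z_2=\tilde O(t^{-3})$. Finally, $t\dot\Delta=O(u+v)$ and $u+v\ge1$. With $I(t)=\int_1^tsH\,ds$ we get
\[
u^2-v^2=\tfrac23I+O(u+v).
\]
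As $I\ge0$ and $uv\to1$, this shows that $v$ is bounded. By Step 2 and $1/v=O(\log t)$, we have $I\to\infty$. So $u^2\sim\frac23I$ and $v\sim1/u$. Step 2 now reads $t\dot I\sim c_2I^{-1/3}$ with $c_2>0$, whence $I^{4/3}\sim\frac43c_2\log t$. Since $v\to0$ and $|z|=P/v\to0$, the theorem follows.
\end{proof}

\subsection{No Threshold Serves All Models}

The next example has a specially designed loss and a nonzero initial velocity. Both are allowed in Theorem~\ref{thm:main}, so neither $\alpha_0$ nor $\delta$ in that theorem can be independent of the model.

\begin{proposition}\label{prop:nouniversal}
Let $\alpha>1$ and $a\in(0,1)$ be rational. There are a model with five parameters, a generator $A$ and a trajectory on $[2,\infty)$ such that $Q_A(w(t))=t^{2a}$ and $\|w(t)\|^2\sim2t^{2a}$.
\end{proposition}

\begin{proof}
Take one linear neuron with incoming weights $(u,z)\in\R\times\R^2$, outgoing weight $v$ and output bias $\beta$. Its imbalance is $u^2+\|z\|^2-v^2$. Let $b=\alpha+a-1$, and consider for $t\ge1$ the path
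\[
u=\beta=t^a,\qquad v=t^{-b},\qquad z=t^{-b}(\cos\theta,\sin\theta),\qquad\dot\theta=\sqrt{ab}\;t^{2b-\alpha}.
\]
It has the stated norm and imbalance. Write $\mathcal D=\frac{d^2}{dt^2}+\frac\alpha t\frac d{dt}$. Since $t^\alpha\|z\|^2\dot\theta$ is constant,
\[
\mathcal Du=ab\,t^{-2}u,\qquad\mathcal Dv=ab\,t^{-2}v,\qquad\mathcal Dz=(ab\,t^{-2}-\dot\theta^2)z .
\]
Define
\[
\lambda_0(t)=\int_t^\infty\ip{\mathcal Dw}{\dot w},\qquad\lambda_1(t)=-ab\,t^{a+b-2},\qquad\lambda_2(t)=\tfrac12ab\,(t^{6b-2\alpha}-t^{2b-2}).
\]
The function $\|\dot w\|^2$ is a linear combination of $t^{2a-2}$ and $t^{-2b-2}$, and hence so is $\lambda_0$. With $s=\max(\beta,1)^{1/a}$, let
\[
L=\lambda_0(s)+\zeta+\zeta^2,\qquad\zeta=\lambda_1(s)\big(uv-s^{a-b}\big)+\lambda_2(s)\big(v^2\|z\|^2-s^{-4b}\big).
\]
This loss is semialgebraic, locally Lipschitz and bounded below. It depends only on $\beta$, $uv$ and $vz$, so it has the rescaling symmetry.

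Along the path, $s=t$ and $\zeta=0$. Direct substitution shows that the $u$-, $v$- and $z$-components of $\mathcal Dw+\nabla L$ vanish for $t\ge2$. Also $\ip{\nabla L}{\dot w}=\dot\lambda_0=-\ip{\mathcal Dw}{\dot w}$. Since $\dot\beta\ne0$, the $\beta$-component vanishes as well.
\end{proof}

\section{Conclusions}

Momentum destroys the exact balance laws of gradient flow. With friction $\alpha/t$ and $\alpha$ large, an asymptotic form of these laws survives for every locally Lipschitz semialgebraic model, and it suffices to keep deep linear networks bounded. At Nesterov's value $\alpha=3$ it can fail on an open set of initializations. Several questions remain.

\paragraph{Linear networks at $\alpha=3$.} The counterexample of Theorem~\ref{thm:relu} relies on a kink, which linear networks with the square loss do not have. Does Theorem~\ref{thm:linear} hold for them at $\alpha=3$? Our method would need virial fields with nearly optimal Lipschitz constants, and Lemma~\ref{lem:fs} does not supply these.

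\paragraph{Other losses.} Lemmas~\ref{lem:log} and~\ref{lem:scales} use polynomial growth. The cross-entropy and Swish require a different argument.

\paragraph{Discrete algorithms.} All our results concern continuous time. Along an escaping trajectory the curvature may be unbounded, so an extension to a fixed step size is not automatic.

\end{document}
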